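\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\SPD}{SPD}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\et}{\varepsilon_{\mathrm{target}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
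\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Nearly Linear Total Variation Rates for Riemannian Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian flow matching (RFM) generates samples on a $d$-dimensional manifold by taking geodesic Euler steps along a learned vector field up to a time $T<1$. We bound the Total Variation (TV) error of this sampler without assuming that the target is smooth, that the learned field is pointwise bounded, or that the Euler maps are invertible. The proof combines a one-sided comparison of densities, a dimension-free maximal inequality along the geodesic flow, and a kinetic energy identity that controls the Jacobian of the population field. On the hypersphere $S^d$, $d\ge3$, we show that $\widetilde O(d/\et)$ steps give accuracy $\et$ for \emph{every} target distribution. The same complexity holds on $\SPD(n)$ under an exponential moment condition. The hidden factors are logarithmic in $d$ and $1/(1-T)$. The previous bounds, for the same sampler and priors, were $d^2/(\et(1-T))$ for densities bounded above and below, and $d^{24}/(\et(1-T)^3)$, respectively. On the hypersphere we also lower the amplification of a uniform estimation error from $d$ to $\sqrt d$, which is optimal. On flat tori, by contrast, the sampler need not converge in TV even with the exact field.
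\end{abstract}

\tableofcontents

\section{Introduction}

Riemannian Flow Matching (RFM), introduced by \citet{chen}, is a generative model for data on a manifold $M$. One joins a draw from a prior $\pi_0$ to an independent draw from the target $\pi_1$ by a geodesic, and regresses the velocity of this geodesic on its position. New samples are produced by following the fitted field with an Euler scheme. Each step costs one network evaluation, so the number of steps $N$ measures the cost of sampling.

How large must $N$ be? \citet{guan} gave the first answer in Total Variation (TV) distance. Their Theorems 1 and 2 bound the error at a stopping time $T<1$ by $\mathsf C_{\mathsf{Lip}}h+\mathsf C_{\mathsf{eps}}\eps$ to leading order, where $h$ is the step size and $\eps$ the estimation error. The constant $\mathsf C_{\mathsf{Lip}}$ contains second derivatives of the population field, and products of its first derivatives with the score. Estimating these quantities leads them to
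\[
N=O\Big(\frac{d^2\,(\max p_1/\min p_1)^{3/2}}{\et\,(1-T)}\Big)\ \text{ on }S^d,
\qquad
N=O\Big(\frac{d^{24}\,\mathsf M_{24}^{3/2}}{\et\,(1-T)^3}\Big)\ \text{ on }\SPD(n).
\]
Here $p_1$ is the target density, $d\ge4$ on the hypersphere, and $\mathsf M_a$ denotes a bound on exponential moments of order $a$ of the target. The density ratio is infinite for a target supported on a proper closed subset. It is exponential in $d$ already for a von Mises--Fisher law with concentration of order $d$.

We prove a TV bound (Theorem~\ref{thm:main}) whose hypotheses on the population model concern the explicit path from the prior to a single data point. With $L=1+\log\frac1{1-T}$, it yields
\[
N=O\Big(\frac{d\,L^2}{\et}\Big)\ \text{ on }S^d,
\qquad
N=O\Big(\frac{d\,\mathsf M_6\,L^2}{\et}+dL\log^2d\Big)\ \text{ on }\SPD(n).
\]
The first bound holds for all $d\ge3$ and all probability measures $\pi_1$. The sampler, the interpolation and the priors are those of \citet{guan}, and the learned field is constrained only in expectation. We also show that our dependence on the estimation error has the optimal order in $d$, and that no such target-independent guarantee exists on flat tori. We do not prove a matching lower bound on $N$.

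\medskip
\textbf{Related works.} Score-based models on manifolds go back to \citet{debortoli}, and \citet{xu} proved polynomial TV guarantees for them. Those models are built on the heat kernel, and their analysis does not apply to geodesic interpolation. \citet{durmus} develop the geodesic interpolant rigorously and use it to sample from unnormalized densities. For the discretization error of RFM, the bounds of \citet{guan} are the best we know of.

In Euclidean space with Gaussian noise, \citet{li} obtained the complexity $\widetilde O(d/\et+d^2)$ for a deterministic sampler. \citet{liang} removed the term $d^2$ and replaced $d$ by an intrinsic dimension. We take from these two papers the idea of bounding the ratio of successive densities from one side. They rely on Tweedie's formula \citep{efron}, by which score and velocity are affine functions of each other. They also use an integrated bound on posterior covariances, which comes from stochastic localization \citep{eldan} and was brought to diffusion models by \citet{benton}. Neither tool is available for geodesic interpolation on a curved space. We use instead an approximate Tweedie formula and the energy balance of free transport. The latter is classical in kinetic theory; see \citet{liu} for the stress viewpoint in Euclidean flow matching. Our treatment of non-injective steps is a weighted version, for vector fields, of the Lusin--Lipschitz property of Sobolev functions \citep{hajlasz}. Dimension-free forms of that property were proved by \citet{abt} using heat semigroups.

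\section{Basics and Problem Formulation}

\subsection{Riemannian Geometry Basics}

Let $M$ be a complete connected Riemannian manifold of dimension $d$ without boundary. We write $\dist$, $\Exp$, $\Log$, $\grad$, $\Div$ and $\nabla$ for the distance, exponential map, logarithm map, gradient, divergence and Levi--Civita connection. Parallel transport along the minimizing geodesic from $x$ to $z$ is $P_x^z$. The norm of a tangent vector is $|\cdot|$, and $\|\cdot\|_\op$, $\|\cdot\|_\F$ are the operator and Frobenius norms. The symbol $\mathrm D$ denotes covariant differentiation in $(t,x)$ for the product metric on $[0,1)\times M$. Densities are taken with respect to Riemannian volume. The constants $c$, $C$, $c_0$, $C_1$ and those hidden in $\lesssim$ and $O(\cdot)$ are positive and absolute.

\subsection{Riemannian Flow Matching}

Let $\pi_0$ have a smooth positive density and let $\pi_1$ be a probability measure on $M$. For independent $X_0\sim\pi_0$ and $X_1\sim\pi_1$, set
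\[
X_t=\Exp_{X_1}\big((1-t)\Log_{X_1}X_0\big),\qquad \pi_t=\mathrm{Law}(X_t).
\]
For $t<1$ and $X_1=y$, the map $X_0\mapsto X_t$ is a diffeomorphism from the complement of the cut locus of $y$ onto its image. Let $\rho(t,x\mid y)$ be the resulting density, set to zero off that image. The set $O=\{(t,x,y):\rho>0\}$ is open in $[0,1)\times M\times M$, and the functions
\[
\ell=\log\rho,\qquad s=\grad_x\ell,\qquad \dot\ell=\partial_t\ell,\qquad u=\frac{\Log_xy}{1-t}
\]
are smooth on $O$. The conditional trajectories are geodesics with velocity $u$, so
\begin{equation}\label{eq:cond}
\dot\ell=-\Div u-\ip su,\qquad \partial_tu+\nabla_uu=0 .
\end{equation}

The density of $\pi_t$ is $p_t(x)=\int\rho(t,x\mid y)\,\pi_1(dy)$, and $\Omega_t=\{p_t>0\}$ is open. For $x\in\Omega_t$, let $\E_x$ be the expectation over $y$ under the posterior $\rho(t,x\mid y)\pi_1(dy)/p_t(x)$. The population field and the score are
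\[
v(t,x)=\E_xu,\qquad \bar s(t,x)=\E_xs .
\]
Inside $\E$, $\PP$ and the $L^q$ norms $\|\cdot\|_q$, functions of $(t,x,y)$ are evaluated at $(t,X_t,X_1)$.

Given a learned field $\hat v$ and a grid $0=t_0<\dots<t_N=T<1$, the sampler draws $x_0\sim\pi_0$ and iterates
\[
x_{k+1}=F_k(x_k),\qquad F_k(x)=\Exp_x\big(h_k\hat v(t_k,x)\big),\qquad h_k=t_{k+1}-t_k .
\]
The law of $x_N$ is $\hat\pi_T$. We measure steps on a logarithmic clock:
\[
\eta_k=\log\frac{1-t_k}{1-t_{k+1}},\qquad \eta=\max_k\eta_k,\qquad L=1+\log\frac1{1-T}.
\]
Then $h_k\le(1-t_k)\eta_k$ and $\sum_k\eta_k\le L$. The \emph{geometric grid} $1-t_k=(1-T)^{k/N}$ has $\eta\le L/N$. A constant step size gives $\eta\le 1/(N(1-T))$.

\section{Total Variation Rates: Manifolds of Bounded Geometry}

One theorem will cover both compact and Hadamard manifolds.

\begin{assumption}[Geometry]\label{A:geo}
The sectional curvatures of $M$ lie in $[-1,1]$, and the injectivity radius is at least $1$.
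\end{assumption}

After a rescaling of the metric, this holds on every closed manifold and on every Hadamard manifold with curvature bounded below.

\begin{assumption}[Regularity of the Conditional Path]\label{A:path}
There are a measurable $\lambda:O\to[2,\infty]$ and a number $A\ge1$ such that, with $\Lambda=(\E_x\lambda^2)^{1/2}$, the following hold.
\begin{enumerate}[noitemsep,label={(\arabic*)}]
\item Extended by zero, $\rho$, $\rho u$ and $\rho\,u\otimes u$ are $C^1$ in $(t,x)\in(0,1)\times M$. They and their first derivatives are locally bounded there, uniformly in $y$.
\item At each $(t,x,y)\in O$ with $\lambda=\lambda(t,x,y)<\infty$,
\[
\|\nabla u\|_\op\le\frac{\lambda}{1-t},\qquad |\mathrm D\ell|\le\frac{d\lambda}{1-t}.
\]
If $\tau\ge0$, $W\in T_xM$ and $\tau+|W|\le(1-t)/\lambda$, then the curve $(t+\vartheta\tau,\Exp_x(\vartheta W),y)$, $\vartheta\in[0,1]$, stays in $O$, and $\|\mathrm D^2\ell\|_\op\le d\lambda^2/(1-t)^2$ along it.
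\item $\E\big[\Lambda^2(1+\E_x|u|^2)\big]\le A$ for all $t\in[0,T]$.
\end{enumerate}
\end{assumption}

Item (2) says that $\ell/d$ varies on the length scale $(1-t)/\lambda$. Items (1) and (2) do not involve the target, and item (3) is a moment condition. Nothing is assumed about derivatives of $v$, and $p_t$ may vanish.

\begin{assumption}[Approximate Tweedie Formula]\label{A:tw}
There are a nondecreasing function $\alpha:(0,T]\to(0,2d]$ and vector fields $c_t$ on $M$ such that, for all $t\in(0,T]$,
\[
\E\big|(1-t)s-\alpha_tu-c_t(X_t)\big|^4\le A\,d\,\alpha_t^2,\qquad \E\big[\lambda^4(1+|u|)^8\big]\le A .
\]
\end{assumption}

For the Gaussian prior $\propto e^{-d|x|^2}$ on $\mathbb R^d$, the residual vanishes with $\alpha_t=2dt$. The assumption tolerates a residual of size $d^{3/4}$ next to a main term of size $d$.

\begin{assumption}[Estimation Error]\label{A:est}
There are $\eps\in[0,1]$ and $J\ge0$ with the following property. At each $t\in\{t_0,\dots,t_{N-1}\}$, the field $\hat v(t,\cdot)$ is Borel on $M$ and lies in $W^{1,2}_{\mathrm{loc}}(\Omega_t)$. The error $e=\hat v-v$ satisfies $(1-t)^2\,\E\|\nabla e\|_\F^2\le J$ and at least one of
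\[
\text{(a)}\ \ d\,\|e\|_2+(1-t)\,\E|\Div e|\le\eps,\qquad
\text{(b)}\ \ \sqrt d\,\|\Lambda e\|_2+(1-t)\big(\E\|\nabla e\|_\F^2\big)^{1/2}\le\eps .
\]
\end{assumption}

Option (a) uses the two errors that \citet{guan} use on Hadamard manifolds. Their pointwise bounds on $\hat v$, $\nabla\hat v$ and $\grad\Div\hat v$ are replaced by the single number $J$. It need not be small: $J=O(d)$ does not affect our rates. Option (b) covers their hypothesis on compact manifolds. Indeed,
\begin{equation}\label{eq:sup}
\sup|e|\le\eps_\infty,\qquad \sup\|\nabla e\|_\op\le\eps_\infty
\end{equation}
implies (b) with $\eps=2\sqrt{Ad}\,\eps_\infty$ and $J=\eps^2$.

The last ingredient measures the mass that an Euler step may fold onto itself.

\begin{definition}\label{def:flat}
A pair $(x,y)$ with $\rho(t,x\mid y)>0$ is \emph{$\sigma$-flat} at time $t$ if, for a standard Gaussian $Z\in T_xM$, with probability at least $0.99$,
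\[
\rho(t,\Exp_x(\vartheta Z)\mid y)\ge e^{-2}\rho(t,x\mid y)\quad\text{for all }\vartheta\in[0,\sigma].
\]
Set $\varphi_k=0$ if $F_k$ is injective. Otherwise, with $c_0$ from Lemma~\ref{lem:fold}, set
\[
\varphi_k=\inf_{0<\Gamma\le c_0/(dh_k)}\Big\{\PP\big(|\hat v(t_k,X_{t_k})|>\Gamma\big)+\PP\big((X_{t_k},X_1)\text{ is not $200h_k\Gamma$-flat}\big)\Big\}.
\]
\end{definition}

By Chebyshev's inequality, $|Z|\le15\sqrt d$ and $|\ip sZ|\le15|s|$ with probability at least $0.99$. Taylor's formula and Assumption~\ref{A:path}(2) therefore show that
\begin{equation}\label{eq:flat}
d\lambda\sigma\le c\,(1-t)\quad\Longrightarrow\quad (x,y)\text{ is $\sigma$-flat}.
\end{equation}
So $\varphi_k$ is bounded by tail probabilities of $|\hat v|$ and $\lambda$. In both applications it is absorbed by the other terms.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A:geo}--\ref{A:est}, for every time grid,
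\[
\TV(\pi_T,\hat\pi_T)\ \lesssim\ (A\,d+J)\,\eta L+\sqrt A\,\eps L+\sum_{k<N}\varphi_k .
\]
Without Assumption~\ref{A:tw}, the same bound holds with $Ad^2$ in place of $Ad$.
\end{theorem}

The first term is the discretization error and the second is the learning error. Compared with $\mathsf C_{\mathsf{Lip}}$ of \citet{guan}, the first term contains no second derivative of $v$ and no factor of the score. Their abstract theorems assume regularity of $v$, whereas Theorem~\ref{thm:main} assumes regularity of $\rho$, so neither set of hypotheses contains the other. For example, Assumption~\ref{A:path} fails on flat tori. Proposition~\ref{prop:lower} shows that a result for arbitrary targets has to exclude that case.

\section{Total Variation Rates: Hypersphere and SPD Manifolds}

We now specialize to the two examples of \citet{guan}. As in that work, iteration counts refer to a well-estimated field. Here this means $J\lesssim d$ and a learning error term of at most $\et/2$.

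\begin{proposition}[Hypersphere]\label{prop:sphere}
Let $M=S^d$ with $d\ge3$, let $\pi_0$ be uniform, and let $\pi_1$ be any probability measure. Under Assumption~\ref{A:est},
\[
\TV(\pi_T,\hat\pi_T)\lesssim(d+J)\,\eta L+\eps L .
\]
In particular, \eqref{eq:sup} implies $\TV(\pi_T,\hat\pi_T)\lesssim d\eta L+\sqrt d\,\eps_\infty L$. Accuracy $\et$ is reached
\begin{itemize}[noitemsep]
\item with $N=O(dL^2/\et)$ steps on the geometric grid;
\item with $N=O\big(dL/(\et(1-T))\big)$ steps of constant size.
\end{itemize}
\end{proposition}

\begin{remark}
Since $T$ enters only through $L$, one can approximate $\pi_1$ itself in TV at nearly the same cost. Suppose $p_1\in W^{1,1}(S^d)$. The kernel $\rho(T,x\mid y)$ depends only on $\dist(x,y)$, so $p_T(x)$ is an average of $p_1$ over spheres about $x$ of radius at most $\pi(1-T)$. Invariance of the Liouville measure gives $\|p_T-p_1\|_{L^1}\le\pi(1-T)\|\grad p_1\|_{L^1}$. Hence $\TV(\pi_1,\hat\pi_T)\le\et$ with $N=O\big(d\,\et^{-1}\log^2((2+\|\grad p_1\|_{L^1})/\et)\big)$.
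\end{remark}

Next, let $\SPD(n)$, $n\ge2$, carry the affine-invariant metric $\tr(X^{-1}UX^{-1}V)$. Its dimension is $d=n(n+1)/2$.

\begin{proposition}[SPD Manifold]\label{prop:spd}
Let $M=\SPD(n)$, let $\pi_0\propto\exp(-d\cdot\dist(x,I)^2)$, and suppose that $\E\,e^{6\dist(X_1,I)}\le\mathsf M_6$. Under Assumption~\ref{A:est}, if $\eta\le c/(d\log^2d)$, then
\[
\TV(\pi_T,\hat\pi_T)\lesssim(\mathsf M_6\,d+J)\,\eta L+\sqrt{\mathsf M_6}\,\eps L .
\]
On the geometric grid, accuracy $\et$ is reached with $N=O(\mathsf M_6\,dL^2/\et+dL\log^2d)$ steps.
\end{proposition}

In these two propositions, the weight $\Lambda$ in Assumption~\ref{A:est}(b) is built from the explicit functions $\lambda$ in Appendices~\ref{app:sphere} and~\ref{app:spd}. The next result gives two limits on further improvement.

\begin{proposition}[Lower Bounds]\label{prop:lower}
The following hold for every time grid.
\begin{enumerate}[noitemsep,label={(\arabic*)}]
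\item On $S^d$, let $\pi_0$ and $\pi_1$ be uniform. For each $\eps_\infty\le1$ there is a smooth $\hat v$ satisfying \eqref{eq:sup} with $\TV(\pi_T,\hat\pi_T)\gtrsim\min\{1,\sqrt d\,\eps_\infty T\}$.
\item On the torus $(\mathbb R/2\pi\mathbb Z)^d$, let $\pi_0$ be uniform and let $\pi_1$ be uniform on $m$ points. Suppose the cubes of side $2\pi(1-T)$ centered at these points are disjoint. Take $\hat v=v$ on $\Omega_t$, and $\hat v=\Log_x(y)/(1-t)$ elsewhere, with $y$ a nearest atom. Then $\TV(\pi_T,\hat\pi_T)\ge1-1/m$.
\end{enumerate}
\end{proposition}

\section{Proof Sketch and Intermediate Results}

Applying the same map to two measures cannot increase their TV distance. Therefore
\begin{equation}\label{eq:tele}
\TV(\pi_T,\hat\pi_T)\le\sum_{k<N}\TV\big((F_k)_\#\pi_{t_k},\,\pi_{t_{k+1}}\big).
\end{equation}
We bound the right side in three stages:
\begin{enumerate}[noitemsep]
\item (\emph{density comparison}) bound $p_{t_{k+1}}\circ F_k$ from below in terms of $p_{t_k}$;
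\item (\emph{change of variables}) find a set of large probability on which $F_k$ is injective;
\item (\emph{energy estimate}) sum the remaining terms $h_k^2\,\E\|\nabla v\|_\F^2$ over the grid.
\end{enumerate}
Assumptions~\ref{A:geo} and~\ref{A:path} are in force throughout. The proofs are in Appendix~\ref{app:main}.

\subsection{Density Comparison}

The Hessian of $\log p_t$ may be very large for a rough target. A lower bound on the Hessian, however, survives mixing, as sums of log-convex functions are log-convex. The following version allows $\rho$ to vanish.

\begin{lemma}\label{lem:mix}
Let $x\in\Omega_t$ with $\Lambda<\infty$, $0\le\tau<1-t$, $W\in T_xM$ and $\Delta=(\tau+|W|)/(1-t)$. Then
\[
p_{t+\tau}(\Exp_xW)\ge p_t(x)\,\exp\big(\tau\,\E_x\dot\ell+\ip{\bar s}W\big)\,\big(1-3d\Lambda^2\Delta^2\big).
\]
\end{lemma}

\subsection{Discretization Analysis}

To turn this into a TV bound we must change variables. A mean-square bound on the Jacobian of the field is enough for that.

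\begin{lemma}\label{lem:fold}
There is $c_0>0$ with the following property. Let $b\in W^{1,2}_{\mathrm{loc}}(\Omega_t)$ be a Borel vector field, and let $h,\Gamma>0$ satisfy $dh\Gamma\le c_0$. Then $x\mapsto\Exp_x(hb(x))$ is injective on a Borel set $\mathcal G$ with
\[
\pi_t(\mathcal G^c)\lesssim h^2\,\E\|\nabla b\|_\F^2+\PP(|b|>\Gamma)+\PP\big((X_t,X_1)\text{ is not $200h\Gamma$-flat}\big).
\]
\end{lemma}

\begin{proposition}\label{prop:step}
Under Assumption~\ref{A:est}, for each $k<N$,
\[
\TV\big((F_k)_\#\pi_{t_k},\pi_{t_{k+1}}\big)\lesssim
\eta_k^2\Big(Ad+J+(1-t_k)^2\,\E\|\nabla v(t_k,X_{t_k})\|_\F^2\Big)+\sqrt A\,\eta_k\eps+\varphi_k .
\]
\end{proposition}

\subsection{The Jacobian Term}

Define the posterior covariances
\[
\Sigma=\E_x[(u-v)\otimes(u-v)],\qquad K=\E_x[(u-v)\otimes s].
\]
Differentiating the posterior gives
\begin{equation}\label{eq:gradv}
\nabla v=\E_x\nabla u+K .
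\end{equation}
By Cauchy--Schwarz, $\|K\|_\F^2\le\E_x|u|^2\,\E_x|s|^2$, so at every time
\begin{equation}\label{eq:crude}
(1-t)^2\,\E\|\nabla v\|_\F^2\lesssim Ad^2 .
\end{equation}
Averaging over time saves a factor $d$. The kinetic energy $\E|v|^2$ is at most $A$, and its time derivative is $2\E\ip\Sigma{\nabla v}$. This identity has no curvature term. Under Assumption~\ref{A:tw}, $K$ is close to a positive multiple of $\Sigma$, so a large Jacobian forces the energy to grow.

\begin{proposition}\label{prop:energy}
Under Assumption~\ref{A:tw}, if $\eta\le1/d$, then
\[
\sum_{k<N}\eta_k(1-t_k)^2\,\E\|\nabla v(t_k,X_{t_k})\|_\F^2\lesssim A\,d\,L .
\]
\end{proposition}

Assumption~\ref{A:tw} holds for a different reason in each example. On $S^d$, the distance from a uniform point to any fixed point is $\pi/2+O(d^{-1/2})$. On $\SPD(n)$, curvature acts through commutators. The logarithm of a draw from the prior has Frobenius norm of order $1$ but operator norm of order $d^{-1/4}$, so it nearly commutes with every tangent vector of bounded length.

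\appendix

\section{Additional Background}\label{app:back}

\subsection{Comparison Estimates and Sobolev Fields}

Under Assumption~\ref{A:geo} we use the following standard facts. For the geometric ones see \citet{lee}.
\begin{enumerate}[label=(G\arabic*)]
\item For $|W|\le c$, the Jacobian determinant of $\Exp_x$ at $W$ is $\exp(O(d|W|^2))$. Within distance $c$ of $z$, the Hessian of $\frac12\dist(\cdot,z)^2$ differs from the identity by at most $\frac12$ in operator norm.
\item For a smooth one-parameter family of curves, the covariant derivative of parallel transport with respect to the parameter has operator norm at most $C\times(\text{length})\times(\text{maximal norm of the variation field})$. This follows by integrating the curvature tensor along the curve.
\item The geodesic flow $\phi_a$ on the unit tangent bundle preserves the Liouville measure, which we normalize to have mass one on each fiber. By the dominated ergodic theorem \citep{wiener}, $g^*=\sup_{S>0}S^{-1}\int_0^S|g|\circ\phi_a\,da$ satisfies $\|g^*\|_{L^2}\le C\|g\|_{L^2}$.
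\item Let $b\in W^{1,2}_{\mathrm{loc}}(\Omega)$ with $\Omega$ open. For almost every $(x,W)$ with $|W|<1$ whose geodesic segment lies in $\Omega$, with endpoint $z$ and unit-speed parametrization $\gamma$,
\[
|P_z^xb(z)-b(x)|\le\int_0^{|W|}|\nabla_{\gamma'}b|\,da .
\]
This follows from smooth approximation, Fubini's theorem and the invariance in (G3). Also, almost all of $\Omega$ is covered by countably many Borel sets on each of which $b$ and $\nabla b$ agree with a $C^1$ field and its derivative \citep[Section 6.6]{evans}. Hence the change of variables formula holds for $x\mapsto\Exp_x(hb(x))$, after removing a null set, on any Borel subset of $\Omega$ where this map is injective.
\end{enumerate}

\subsection{Cutoffs and the Derivative of the Population Field}

Fix $t$ and $y$, and let $O_{t,y}=\{x:\rho(t,x\mid y)>0\}$. By Assumption~\ref{A:path}(2), $\dist(x,O_{t,y}^c)\ge(1-t)/\lambda$. Let $\chi_j$ be the product of $\min\{1,(j\dist(x,O^c_{t,y})-1)_+\}$ and a $1$-Lipschitz cutoff of a ball of radius $j$ with fixed center. Then $\chi_j$ has compact support in $O_{t,y}$, equals $1$ near any given point of $O_{t,y}$ for large $j$, and
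\begin{equation}\label{eq:cut}
|\grad\chi_j|\lesssim\lambda/(1-t).
\end{equation}

For $t>0$, Assumption~\ref{A:path}(1) allows differentiation under the integral. So $v$ and $\Sigma$ are $C^1$ on $\{p>0\}$, and \eqref{eq:gradv} holds. For $t=0$, the posterior equals $\pi_1$ for almost every $x$, and $K=0$. By \eqref{eq:cut} and $\E[\lambda(1+|u|)]<\infty$, we have $\chi_ju\to u$ in $W^{1,1}_{\mathrm{loc}}(M)$ for $\pi_1$-almost every $y$. Integrating in $y$ gives \eqref{eq:gradv} weakly, and $v(0,\cdot)\in W^{1,2}_{\mathrm{loc}}$ by Assumption~\ref{A:path}(3). In both cases, \eqref{eq:cond} and the trace of \eqref{eq:gradv} give
\begin{equation}\label{eq:cont}
\E_x\dot\ell=-\Div v-\ip{\bar s}v .
\end{equation}

\section{Proof of Main Theorem}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:mix}}

We may assume $0<\Lambda\Delta\le1$, since for $\Lambda\Delta>1$ the right side is negative. Put $a=\tau\dot\ell+\ip sW$ and $\bar a=\E_xa$. Then $|a|\le d\lambda\Delta$ and $|\bar a|\le d$. We claim that, for posterior-almost every $y$,
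\begin{equation}\label{eq:tangent}
\frac{\rho(t+\tau,\Exp_xW\mid y)}{\rho(t,x\mid y)}\ge e^{\bar a}\big(1+a-\bar a-3d\lambda^2\Delta^2\big).
\end{equation}
If $\lambda\Delta\le1$, Taylor's formula bounds the left side below by $\exp(a-d\lambda^2\Delta^2/2)$, and we apply $e^z\ge e^{\bar a}(1+z-\bar a)$. If $\lambda\Delta>1$, then $1+a-\bar a\le1+d\lambda\Delta+d\le3d\lambda^2\Delta^2$, so the right side is nonpositive.

Now apply $\E_x$ to \eqref{eq:tangent}. The mean of the left side is at most $p_{t+\tau}(\Exp_xW)/p_t(x)$, and $a-\bar a$ has mean zero. \qed

\subsection{Proof of Lemma~\ref{lem:fold}}

\emph{The good set.} For a unit vector $\theta\in T_xM$ let $g(x,\theta)=\sqrt{p_t(x)}\,|\nabla_\theta b(x)|$, with $g=0$ off $\Omega_t$. Averaging over $\theta$ gives $\|g\|_{L^2}^2=\E\|\nabla b\|_\F^2/d$. On $\Omega_t$ define
\[
m(x)^2=\frac d{p_t(x)}\int g^*(x,\theta)^2\,d\theta .
\]
By (G3), $\E m^2\lesssim\E\|\nabla b\|_\F^2$. Let $\mathcal G$ consist of the $x\in\Omega_t$ such that
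\begin{itemize}[noitemsep]
\item $|b(x)|\le\Gamma$ and $hm(x)\le c_0$;
\item the posterior probability that $(x,y)$ is not $200h\Gamma$-flat is at most $0.01$;
\item the inequality in (G4) holds for almost every $W$ to which it applies.
\end{itemize}
Markov's inequality gives the stated bound on $\pi_t(\mathcal G^c)$.

Suppose that distinct $x,x'\in\mathcal G$ have the same image $z_0$. Put $r=\dist(x,x')$, so that $r\le2h\Gamma\le2c_0/d$. We have $hb(x)=\Log_xz_0$ and $hb(x')=\Log_{x'}z_0$. The Hessian bound in (G1) gives
\begin{equation}\label{eq:collide}
|b(x)-P_{x'}^xb(x')|\ge\frac r{2h}.
\end{equation}
We will contradict this by comparing both values with the value of $b$ at a common third point.

\emph{A common point.} Let $\sigma=100r\le200h\Gamma$. Call $W\in T_xM$ \emph{admissible} if
\begin{enumerate}[noitemsep,label=(\roman*)]
\item $|W|\le10\sigma\sqrt d$;
\item $p_t\ge p_t(x)/16$ on the segment from $x$ to $\Exp_xW$;
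\item $g^*(x,W/|W|)\le10\,m(x)\sqrt{p_t(x)/d}$, and the inequality in (G4) holds.
\end{enumerate}
Draw $W\sim N(0,\sigma^2I)$. The bounds in (i) and (iii) each fail with probability at most $0.01$. For (ii), draw also $y$ from the posterior. The probability that $\rho(t,\cdot\mid y)$ falls below $e^{-2}\rho(t,x\mid y)$ on the segment is at most $0.02$. So, outside a set of $W$ of probability $0.04$, this happens for at most half of the posterior mass. Then (ii) holds, because $2e^2<16$. Thus $W$ is admissible with probability at least $0.94$. The same holds for $W'\sim N(0,\sigma^2I)$ at $x'$.

Let $\mathcal Z$ be the set of points $\Exp_xW$ with $W$ admissible and $|\ip W{\Log_xx'}|\le10\sigma r$. These $W$ have probability at least $0.93$. For such a point $z=\Exp_xW$, (G1) gives
\[
\frac{\dist(x',z)^2-|W|^2}{2\sigma^2}\le\frac{20\sigma r+2r^2}{2\sigma^2}\le0.11 .
\]
The distances from $z$ to $x$ and to $x'$ are $O(\sqrt d\,r)$, so both Jacobians of the exponential map are $\exp(O(d^2r^2))=\exp(O(c_0^2))$. Comparing the two Gaussian densities shows that, for small $c_0$, $\PP(\Exp_{x'}W'\in\mathcal Z)\ge0.93/2>0.06$. Hence there is a point $z=\Exp_xW=\Exp_{x'}W'$ with both $W$ and $W'$ admissible.

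\emph{The contradiction.} By (i)--(iii),
\[
|P_z^xb(z)-b(x)|\le\frac{4|W|\,g^*(x,W/|W|)}{\sqrt{p_t(x)}}\le400\,\sigma\,m(x)\lesssim\frac{c_0r}h,
\]
and likewise at $x'$. Fill the triangle $x,x',z$ by geodesics issuing from $z$. By (G2), its holonomy differs from the identity by $O(\sqrt d\,r^2)$. Acting on $b(x')$, this contributes $O(\sqrt d\,r^2\Gamma)=O(c_0^2r/h)$. In total $|b(x)-P_{x'}^xb(x')|\lesssim c_0r/h$, which contradicts \eqref{eq:collide} for small $c_0$. \qed

\subsection{Proof of Proposition~\ref{prop:step}}

Write $t=t_k$, $h=h_k$, $F=F_k$, $b=\hat v(t,\cdot)$, $e=b-v$, and
\[
\mathcal R=h^2\|\nabla b\|_\F^2+d\eta_k^2\Lambda^2(1+|b|)^2 .
\]

\emph{Volume distortion.} Consider a point where $\mathcal R\le c$. The differential $dF(x)W$ is the value at time $1$ of the Jacobi field along $\vartheta\mapsto\Exp_x(\vartheta hb)$ with initial value $W$ and initial derivative $h\nabla_Wb$. The curvature term in the Jacobi equation has norm at most $h^2|b|^2$. So, in a parallel frame,
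\[
dF=\mathsf C+h\,\mathsf S\,\nabla b=:I+B,\qquad \|\mathsf C-I\|_\op,\ \|\mathsf S-I\|_\op\le h^2|b|^2 .
\]
It follows that $\|B\|_\op\le\frac12$, $|\tr B-h\Div b|\le2dh^2|b|^2$ and $\|B\|_\F^2\lesssim\mathcal R$. The power series of the logarithm gives $\log\det(I+B)\ge\tr B-\|B\|_\F^2$. Hence
\[
\log|\det dF|\ge h\Div b-C\mathcal R .
\]
Apply Lemma~\ref{lem:mix} with $\tau=h$ and $W=hb$, and use \eqref{eq:cont}. The ratio $R=p_{t+h}(F)\,|\det dF|/p_t$ satisfies
\[
R\ge\exp\big(h(\Div e+\ip{\bar s}e)-C\mathcal R\big).
\]
Where $\mathcal R>c$ we use only $R\ge0$. Thus, almost everywhere on $\Omega_t$,
\[
(1-R)_+\le h\,|\Div e+\ip{\bar s}e|+C\min\{1,\mathcal R\}.
\]

\emph{Change of variables.} Let $\mathcal G=\Omega_t$ if $F$ is injective, and otherwise take $\mathcal G$ from Lemma~\ref{lem:fold}. The measure $\nu=\mathbf 1_{\mathcal G}\min\{1,R\}\,\pi_t$ satisfies $F_\#\nu\le F_\#\pi_t$. By (G4) it also satisfies $F_\#\nu\le\pi_{t+h}$. So $\TV(F_\#\pi_t,\pi_{t+h})\le1-\nu(M)$. Taking the infimum over $\Gamma$,
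\begin{equation}\label{eq:step}
\TV(F_\#\pi_t,\pi_{t+h})\lesssim h\,\E|\Div e+\ip{\bar s}e|+h^2\,\E\|\nabla b\|_\F^2+\E\min\{1,d\eta_k^2\Lambda^2(1+|b|)^2\}+\varphi_k .
\end{equation}
The second term is at most $2\eta_k^2\big(J+(1-t)^2\E\|\nabla v\|_\F^2\big)$. For the third, use $|b|\le|v|+|e|$ and $\min\{1,z^2\}\le z$. It is at most a constant times
\[
d\eta_k^2A+\sqrt d\,\eta_k\E[\Lambda|e|]\le d\eta_k^2A+\sqrt A\,\eta_k\eps ,
\]
under either option of Assumption~\ref{A:est}.

\emph{The estimation term.} It remains to bound the first term of \eqref{eq:step} by $C\sqrt A\,\eta_k\eps$. Under (a), this follows from $|\bar s|\le d\Lambda/(1-t)$ and Cauchy--Schwarz.

Under (b), fix $y$ in the support of $\pi_1$, so that $O_{t,y}\subset\Omega_t$. Write $\Div_\rho w=\Div w+\ip sw$. A smooth field $w$ satisfies the Bochner identity
\[
\Div_\rho(\nabla_ww)-\ip w{\grad\Div_\rho w}=\tr(\nabla w\circ\nabla w)+(\mathrm{Ric}-\Hess\ell)(w,w).
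\]
If $w$ has compact support in $O_{t,y}$, integrating against $\rho$ gives
\[
\int(\Div_\rho w)^2\rho\le\int\Big(\|\nabla w\|_\F^2+\frac{2d\lambda^2}{(1-t)^2}|w|^2\Big)\rho .
\]
The integrated identity extends to compactly supported $W^{1,2}$ fields by density, and so does this inequality. Take $w=\chi_je$ and let $j\to\infty$, using Fatou's lemma on the left and \eqref{eq:cut} with dominated convergence on the right. After integrating in $y$,
\[
\E(\Div e+\ip se)^2\le\E\|\nabla e\|_\F^2+\frac{2d\,\|\Lambda e\|_2^2}{(1-t)^2}\le\frac{2\eps^2}{(1-t)^2}.
\]
Since $\Div e+\ip{\bar s}e=\E_x[\Div e+\ip se]$, Jensen's inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:energy}}

At $t_0=0$ we have $K=0$, so the term $k=0$ is at most $Ad\eta_0$. From now on $t\in[t_1,T]$. Put
\[
\mathcal E(t)=\E|v|^2\in[0,A],\qquad q(t)=\E\|\Sigma\|_\F^2 .
\]

We will integrate derivatives of $p\Phi$, where $\Phi$ is $|v|^2$, $|v|^2v+2\Sigma v$ or $\|\Sigma\|_\F^2$. No boundary terms arise. Indeed, $|\Phi|$, $|\mathrm D\Phi|$ and $|\Phi|\,|\mathrm D\log p|$ are bounded by $\Lambda\,(\E_x(1+|u|)^8)^{1/2}$ times a constant depending on $d$ and $T$. This bound is integrable by Assumption~\ref{A:tw}. Multiply $p\Phi$ by cutoffs of large balls and by $\chi(jp)$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Since $|\mathrm D\chi(jp)|\lesssim|\mathrm D\log p|\,\mathbf 1_{\{0<p\le2/j\}}$, dominated convergence removes the cutoffs. In particular, $\mathcal E$ and $q$ are absolutely continuous.

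\emph{Step 1: the energy identity.} By \eqref{eq:cond}, $\partial_t\rho+\Div(\rho u)=0$ and $\partial_t(\rho u)+\Div(\rho\,u\otimes u)=0$. Integrating in $y$ gives
\[
\partial_tp+\Div(pv)=0,\qquad p\,(\partial_tv+\nabla_vv)=-\Div(p\Sigma).
\]
Therefore $\partial_t(p|v|^2)+\Div\big(p|v|^2v+2p\Sigma v\big)=2p\ip\Sigma{\nabla v}$, where the last bracket is the Frobenius product. Integrate over $M$ and use \eqref{eq:gradv}. Since $|\ip\Sigma{\E_x\nabla u}|\le\Lambda\tr\Sigma/(1-t)$,
\begin{equation}\label{eq:energy}
\mathcal E'=2\,\E\ip\Sigma{\nabla v}\ge2\,\E\ip\Sigma K-\frac{2A}{1-t}.
\end{equation}

\emph{Step 2: coercivity.} Let $\omega=(1-t)s-\alpha_tu-c_t$. As $\E_x(u-v)=0$,
\[
(1-t)K=\alpha_t\Sigma+B,\qquad B=\E_x[(u-v)\otimes\omega].
\]
Cauchy--Schwarz, applied to each coordinate of $\omega$, gives
\[
\|B\|_\F^2\le\|\Sigma\|_\op\,\E_x|\omega|^2\le\frac{\alpha_t^2}4\|\Sigma\|_\F^2+\frac{\E_x|\omega|^4}{\alpha_t^2}.
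\]
So $\E\|B\|_\F^2\le\alpha_t^2q/4+Ad$. Two consequences are
\begin{equation}\label{eq:K}
(1-t)^2\,\E\|K\|_\F^2\le3\alpha_t^2q+2Ad,\qquad
\alpha_t(1-t)\,\E\ip\Sigma K\ge\tfrac12\alpha_t^2q-\tfrac12\E\|B\|_\F^2\ge\tfrac38\alpha_t^2q-\tfrac12Ad .
\end{equation}
Multiply \eqref{eq:energy} by $\alpha_t\le2d$ and insert the second inequality:
\[
\frac{3\alpha_t^2q}{4(1-t)}\le\alpha_t\mathcal E'+\frac{5Ad}{1-t}.
\]
Since $\alpha$ is nondecreasing and $0\le\mathcal E\le A$, integration by parts gives $\int_{t_1}^T\alpha_t\mathcal E'\,dt\le2dA$. Thus
\begin{equation}\label{eq:int}
\int_{t_1}^T\frac{\alpha_t^2\,q(t)}{1-t}\,dt\lesssim AdL .
\end{equation}

\emph{Step 3: from the integral to the grid.} We show that $\sqrt q$ varies slowly. First, $\E\dot\ell^4<\infty$ and $\rho\dot\ell=-\Div(\rho u)$. Integrating by parts with the cutoffs \eqref{eq:cut},
\[
\E\dot\ell^4=3\,\E\big[\dot\ell^2\ip{\grad\dot\ell}u\big]\le\frac{3d}{(1-t)^2}\big(\E\dot\ell^4\big)^{1/2}\big(\E\lambda^4|u|^2\big)^{1/2}.
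\]
Hence $\|\dot\ell\|_4\lesssim\sqrt d\,A^{1/4}/(1-t)$. Next, $\partial_tu=u/(1-t)$ and $\E_x(u-v)=0$ give
\[
\partial_t(p\Sigma)=p\,\E_x\big[\dot\ell\,(u-v)\otimes(u-v)\big]+\frac{2p\Sigma}{1-t}.
\]
Also $\partial_t(p\|\Sigma\|_\F^2)=2\ip\Sigma{\partial_t(p\Sigma)}-p\|\Sigma\|_\F^2\,\E_x\dot\ell$. Using $\|\Sigma\|_\F\le\tr\Sigma$, we get $|q'|\lesssim\sqrt q\,\|Y\|_2$ with
\[
Y=\E_x\big[|\dot\ell|\,|u-v|^2\big]+\tr\Sigma\,\Big(\E_x|\dot\ell|+\frac1{1-t}\Big).
\]
By H\"older's and Jensen's inequalities, $\|Y\|_2\lesssim\big(\|\dot\ell\|_4+\frac1{1-t}\big)\|u\|_8^2\lesssim\sqrt{Ad}/(1-t)$. Consequently
\[
q(t_k)\le2q(t)+CAd\eta^2\qquad\text{for }t\in[t_k,t_{k+1}],\ k\ge1 .
\]
Multiply by $\alpha_{t_k}^2\le\min\{\alpha_t^2,4d^2\}$, integrate against $dt/(1-t)$ and sum over $k$. By \eqref{eq:int} and $\eta\le1/d$,
\[
\sum_{k\ge1}\eta_k\,\alpha_{t_k}^2\,q(t_k)\lesssim AdL+Ad^3\eta^2L\lesssim AdL .
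\]
Finally, \eqref{eq:gradv} and \eqref{eq:K} give $(1-t)^2\E\|\nabla v\|_\F^2\lesssim\alpha_t^2q+Ad$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Insert Proposition~\ref{prop:step} into \eqref{eq:tele}:
\[
\TV(\pi_T,\hat\pi_T)\lesssim(Ad+J)\eta L+\sqrt A\,\eps L+\sum_k\varphi_k+\eta\sum_k\eta_k(1-t_k)^2\,\E\|\nabla v(t_k,X_{t_k})\|_\F^2 .
\]
By \eqref{eq:crude}, the last term is $O(Ad^2\eta L)$. If Assumption~\ref{A:tw} holds and $\eta\le1/d$, it is $O(Ad\eta L)$ by Proposition~\ref{prop:energy}. If $\eta>1/d$, then $Ad\eta L>1$ and there is nothing to prove. \qed

\section{Hypersphere Regularity Results}\label{app:sphere}

This appendix proves Proposition~\ref{prop:sphere}. Put $r=\dist(x,y)$ and $U=|u|=r/(1-t)$. In polar coordinates about $y$, the interpolation multiplies the radius by $1-t$. As computed by \citet{guan}, this gives
\[
\rho(t,x\mid y)=\frac{\mathbf 1_{\{U<\pi\}}}{\mathrm{Vol}(S^d)\,(1-t)}\Big(\frac{\sin U}{\sin r}\Big)^{d-1}.
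\]
At $(t,X_t,X_1)$ we have $U=\dist(X_0,X_1)$. Whatever $\pi_1$ is, $\cot U$ has the law of $N(0,1)/\sqrt{\chi^2_d}$ with independent numerator and denominator. So
\begin{equation}\label{eq:cot}
\E\cot^2U=\frac1{d-2}\quad(d\ge3),\qquad \E\cot^4U=\frac3{(d-2)(d-4)}\quad(d\ge5).
\end{equation}
We repeatedly use $\sin r\ge(1-t)\sin U$, which follows from concavity of the sine.

\subsection{Regularity of the Conditional Path}

For $t$ in a compact subset of $(0,1)$, the support of $\rho$ stays away from $r=\pi$, so $u$ is smooth near it. The density is smooth across $r=0$ and vanishes to order $d-1\ge2$ at $U=\pi$. With rotation invariance, this proves Assumption~\ref{A:path}(1).

Take $\lambda=C_1/\sin U$ with $C_1$ large. The eigenvalues of $-(1-t)\nabla u$ are $1$ and $r\cot r$, and $|r\cot r|\le\pi/\sin U$. From $|\grad r|=1$ and $\|\Hess r\|_\op=|\cot r|$ we get
\[
|\mathrm DU|\lesssim\frac1{1-t},\qquad\|\mathrm D^2U\|_\op\lesssim\frac1{(1-t)^2\sin U}.
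\]
Differentiating $\ell=(d-1)(\log\sin U-\log\sin r)-\log(1-t)+\text{const}$ then yields
\[
|\mathrm D\ell|\lesssim\frac d{(1-t)\sin U},\qquad\|\mathrm D^2\ell\|_\op\lesssim\frac d{(1-t)^2\sin^2U}.
\]
Along a curve with $\tau+|W|\le(1-t)/\lambda$, the value of $U$ changes by $O(\sin U/C_1)$. So $1-t$ and $\sin U$ stay within a factor $2$ of their initial values. This proves item (2). Item (3) holds with an absolute $A$ by \eqref{eq:cot} and $|u|\le\pi$.

\subsection{The Approximate Tweedie Formula}

Let $d\ge5$. Since $\grad r=-u/U$,
\[
(1-t)s=(d-1)\big[(1-t)\cot((1-t)U)-\cot U\big]\frac uU .
\]
Set $\gamma_t=\frac2\pi(1-t)\cot\frac{(1-t)\pi}2$. It is nondecreasing in $t$ and lies in $[0,4/\pi^2]$, because $z\cot z$ decreases from $1$ to $0$ on $(0,\pi/2]$. We claim that
\[
\big|(1-t)\cot((1-t)U)-\gamma_tU\big|\lesssim|\cot U| .
\]
On $[\pi/4,3\pi/4]$, the expression inside the absolute value vanishes at $\pi/2$ and has derivative bounded by $3$, while $|U-\pi/2|\le|\cot U|$. Elsewhere $|\cot U|\ge1$, and the left side is at most $1/\sin U+2\lesssim|\cot U|$.

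Take $\alpha_t=(d-1)\gamma_t+\sqrt d$ and $c_t=0$. The residual is $O(d|\cot U|+\sqrt d)$. By \eqref{eq:cot} its fourth moment is $O(d^2)$, and $d^2\le d\alpha_t^2$. Also $\E\lambda^4\lesssim1$. So Assumption~\ref{A:tw} holds with an absolute $A$.

\subsection{Proof of Proposition~\ref{prop:sphere}}

We may assume that $d\eta$ is below a small constant, since otherwise the bound is trivial. Either option of Assumption~\ref{A:est} gives $\E|e|^2\le\eps^2/d$. Choose $\Gamma=2\pi+(\eps/(d\eta_k))^{1/2}$. Then $(d\eta_k\Gamma)^2\lesssim d^2\eta_k^2+d\eta_k\eps$ is small, so this $\Gamma$ is allowed in Definition~\ref{def:flat}. Since $|v|\le\pi$,
\[
\PP(|\hat v|>\Gamma)\le\PP(|e|>\Gamma/2)\le4\eta_k\eps .
\]
Since $\lambda^2=C_1^2(1+\cot^2U)$, criterion \eqref{eq:flat} shows that a pair which is not $200h_k\Gamma$-flat has $(d\eta_k\Gamma)^2\cot^2U\ge c$. By \eqref{eq:cot} and Markov's inequality, this has probability $O(d\eta_k^2+\eta_k\eps)$. Hence $\sum_k\varphi_k\lesssim d\eta L+\eps L$.

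Apply the first part of Theorem~\ref{thm:main} if $d\ge5$, and the second part if $d\in\{3,4\}$. The iteration counts follow from the values of $\eta$ for the two grids. \qed

\section{SPD Manifold Regularity Results}\label{app:spd}

This appendix proves Proposition~\ref{prop:spd}.

\subsection{The Conditional Score}

We recall the symmetric space structure \citep[Chapter IV]{helgason}. If $x=SS^\top$, then $W\mapsto S^{-1}WS^{-\top}$ identifies $T_xM$ isometrically with the symmetric matrices under the Frobenius norm $|\cdot|$. The identification is unique up to orthogonal conjugation, and parallel transport acts by such conjugations. So commutators and operator norms of tangent vectors are well defined and are preserved by parallel transport.

Let $\cA_uB=\frac12(uB-Bu)$. This is a self-adjoint operator on $n\times n$ matrices with eigenvalues $(u_i-u_j)/2$, where the $u_i$ are the eigenvalues of $u$. We have $R(W,u)u=-\cA_u^2W$ and
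\begin{equation}\label{eq:comm}
|\cA_uB|\le\tfrac1{\sqrt2}|u|\,|B|,\qquad|\cA_uB|\le|u|\,\|B\|_\op .
\end{equation}
The curvature thus lies in $[-\frac12,0]$, and $M$ is a Hadamard manifold satisfying Assumption~\ref{A:geo}. With $\psi(a)=a\coth a$, the Jacobi equation gives $\nabla_x\Log_xz=-\psi(\cA_{\Log_xz})$. Note that $0\le\psi(a)-1\le|a|$ and $|\psi'|\le1$.

Given $(t,x,y)$, let $x_0=\Exp_x(-tu)$ be the starting point of the geodesic, and set
\[
\xi=P_{x_0}^x\Log_{x_0}I,\qquad Q=1+|u|+|\xi|,\qquad H=e^{|u|/\sqrt2},\qquad G=\sqrt n\,\|\xi\|_\op .
\]
The Jacobi fields that vanish at $y$ show that the differential of $x\mapsto x_0$ is $f(\cA_u)/(1-t)$, up to parallel transport, where
\[
f(a)=\frac{(1-t)\sinh a}{\sinh((1-t)a)}=:1+af_1(a).
\]
For real $a$ we have $1\le f(a)\le e^{t|a|}$, so $|f_1(a)|\le te^{|a|}$. By \eqref{eq:comm},
\begin{equation}\label{eq:f}
\|f(\cA_u)\|_\op\le H,\qquad|f(\cA_u)B-B|\le tH|u|\,\|B\|_\op .
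\end{equation}

Let $\kappa(a)=\log(\sinh a/a)$ and $k(u)=\frac12\tr\kappa(\cA_u)$. Then $e^{k}$ is the Jacobian of the exponential map, and
\[
\ell=-d|\xi|^2-d\log(1-t)+k(u)-k((1-t)u)+\text{const}.
\]
Put $g=\nabla k(u)-(1-t)\nabla k((1-t)u)$, where $\nabla k$ is the Euclidean gradient. The matrix $g$ commutes with $u$, and $\nabla u=-\psi((1-t)\cA_u)/(1-t)$. Therefore
\begin{equation}\label{eq:score}
(1-t)s=2d\,f(\cA_u)\xi-g,\qquad
\dot\ell=\frac1{1-t}\sum_{i\le j}\psi\Big(\frac{(1-t)(u_i-u_j)}2\Big)-\ip su .
\end{equation}
We have $0\le\kappa''\le\frac13$, and the squared Hilbert--Schmidt norm of $\cA_W$ is at most $n|W|^2/2$. The divided difference formula for matrix functions \citep[Section V.3]{bhatia} then gives $\|\Hess k\|_\op\lesssim n$. Since $\nabla k(0)=0$,
\begin{equation}\label{eq:g}
|g|\lesssim nt|u| .
\end{equation}

\subsection{Regularity of the Conditional Path}

\begin{lemma}\label{lem:spdreg}
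Items (1) and (2) of Assumption~\ref{A:path} hold with $\lambda=C_1Q^3H$. Moreover, along the curves of item (2) with $\tau=0$,
\begin{equation}\label{eq:hess}
(1-t)^2\Big|\frac{\partial^2}{\partial\vartheta^2}\,\ell(t,\Exp_x(\vartheta W)\mid y)\Big|\lesssim dQ^2|W|^2+d\lambda^2|W|\,\|W\|_\op .
\end{equation}
\end{lemma}

\begin{proof}
Let a prime denote the covariant derivative in a space-time direction $(\tau,W)$, and let $\Delta=(|\tau|+|W|)/(1-t)$. Then
\[
u'=\frac{\tau u-\psi((1-t)\cA_u)W}{1-t},\qquad |x_0'|=\frac{|f(\cA_u)W-\tau u|}{1-t}.
\]
So $|u'|\lesssim Q\Delta$, $|x_0'|\lesssim QH\Delta$ and $|g'|\lesssim nQ\Delta$.

The derivative $\xi'$ has two parts. The derivative of $\Log_{x_0}I$ has norm at most $(1+|\xi|)|x_0'|$. The derivative of $P_{x_0}^x$ is bounded by (G2). Here the variation field is a Jacobi field, so its norm is convex and is largest at an endpoint. Together,
\begin{equation}\label{eq:xi}
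|\xi'|\lesssim Q^2\big(|x_0'|+|W|\big).
\end{equation}

Next we differentiate $f(\cA_u)$. The explicit time derivative is $\partial_tf(a)=f(a)(\psi((1-t)a)-1)/(1-t)$, which contributes $O(QH\Delta)$ in operator norm. For the dependence on $u$, write $f_1(\cA_u)$ as a Cauchy integral over the rectangle with sides $|\mathrm{Im}\,a|=1$ and $|\mathrm{Re}\,a|=1+|u|/\sqrt2$. Its length is $O(Q)$, and the resolvent has norm at most $1$ on it. Also $|f_1|\lesssim H$ there, because $|\sinh z|\gtrsim|z|$ for $|\mathrm{Im}\,z|\le1$. So the derivative of $f_1(\cA_u)$ in the direction $u'$ has norm $O(QH|u'|)$. Let $\mathcal D$ be the derivative of $f(\cA_u)=I+f_1(\cA_u)\cA_u$ in that direction. It is self-adjoint, and by \eqref{eq:comm},
\begin{equation}\label{eq:Df}
|\mathcal DB|\lesssim Q^2H|u'|\,\|B\|_\op\lesssim Q^3H\Delta\,\|B\|_\op .
\end{equation}

Insert these bounds into \eqref{eq:score} and its derivative. For the sum over $i\le j$, use $|\psi'|\le1$ and Weyl's inequality for eigenvalues. We obtain
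\[
\|\nabla u\|_\op\lesssim\frac Q{1-t},\qquad|\mathrm D\ell|\lesssim\frac{dQ^2H}{1-t},\qquad\|\mathrm D^2\ell\|_\op\lesssim\frac{dQ^5H^2}{(1-t)^2}.
\]
The numbers $|u|$ and $|\xi|=\dist(x_0,I)$ change at rate $O(QH\Delta)$. By a continuity argument, for large $C_1$ they change by at most $1$ along a curve with $\Delta\le1/\lambda$. So $Q$, $H$ and $1-t$ stay within constant factors of their initial values. This proves item (2).

For item (1), let $(t,x)$ range over a compact subset of $(0,1)\times M$. Then $|\xi|-t|u|$ is bounded. So $\rho$ decays like a Gaussian in $|u|$, while all other factors grow at most exponentially.

Finally, let $\tau=0$. Then
\[
(1-t)\Hess\ell(W,W)=2d\ip\xi{\mathcal DW}+2d\ip{\xi'}{f(\cA_u)W}-\ip{g'}W .
\]
By \eqref{eq:f}, $(1-t)|x_0'|=|f(\cA_u)W|\le|W|+QH\|W\|_\op$. Combining this with \eqref{eq:xi}, \eqref{eq:Df} and $\|W\|_\op\le|W|$ gives \eqref{eq:hess}.
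\end{proof}

\subsection{Expectation Control}

\begin{lemma}\label{lem:mom}
For all $t\in[0,1)$, we have $\E e^{Q}\lesssim\mathsf M_6$ and $\E[\lambda^8(1+G)^8]\lesssim\mathsf M_6$.
\end{lemma}

\begin{proof}
At $(t,X_t,X_1)$ we have $G=\sqrt n\,\|X\|_\op$ with $X=\log X_0$. The density of $X$ on symmetric matrices is proportional to $\exp(-d|X|^2+k(X))$, and $0\le k(X)\le n|X|^2/24$. It is therefore at most $(1-\frac n{24d})^{-d/2}\le e^n$ times the Gaussian density proportional to $\exp(-(d-\frac n{24})|X|^2)$. Under this Gaussian, $\theta^\top X\theta$ has variance at most $2/n^2$ for each unit $\theta\in\mathbb R^n$. A $\frac14$-net with at most $9^n$ points gives
\[
\PP(G>z)\le2(9e)^n\,e^{-nz^2/16}\le e^{-z^2/32}\qquad(z\ge20).
\]
So each exponential moment of $G$ is bounded independently of $n$.

Now $|\xi|\le G$ and $|u|\le G+\dist(X_1,I)$. Since $8/\sqrt2<6$, both random variables in the lemma are at most $Ce^{CG}e^{6\dist(X_1,I)}$. The two factors are independent.
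\end{proof}

In particular, Assumption~\ref{A:path}(3) and the second inequality of Assumption~\ref{A:tw} hold with $A\lesssim\mathsf M_6$.

\subsection{The Approximate Tweedie Formula}

Let $\gamma(a)$, $a\in[0,t]$, be the geodesic from $x_0$ to $x$ with velocity $u$. In a parallel frame put $\xi(a)=\Log_{\gamma(a)}I$. Then $\xi(0)=\xi$, $\xi(t)=\Log_xI$ and $\xi'(a)=-\psi(\cA_{\xi(a)})u$. The deviation from the Euclidean formula, $\delta(a)=\xi(a)-\xi+au$, satisfies $\delta(0)=0$ and
\[
|\delta'(a)|\le|\cA_{\xi(a)}u|=|\cA_u(\xi+\delta(a))|\le|u|\,\|\xi\|_\op+\tfrac1{\sqrt2}|u|\,|\delta(a)| .
\]
Gr\"onwall's inequality gives $|\delta(t)|\le tH|u|\,\|\xi\|_\op$.

Take $\alpha_t=2dt$ and $c_t(x)=2d\Log_xI$. By \eqref{eq:score}, the residual is
\[
\omega=2d\big(f(\cA_u)\xi-\xi\big)-2d\,\delta(t)-g .
\]
Since $\|\xi\|_\op\le Gd^{-1/4}$, the bounds \eqref{eq:f} and \eqref{eq:g} give $|\omega|\lesssim t\,d^{3/4}\lambda(1+G)$. By Lemma~\ref{lem:mom}, $\E|\omega|^4\lesssim\mathsf M_6t^4d^3\le\mathsf M_6\,d\alpha_t^2$. So Assumption~\ref{A:tw} holds with $A\lesssim\mathsf M_6$. The same estimates show that
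\begin{equation}\label{eq:s}
(1-t)|s|\lesssim dQ+d^{3/4}\lambda(1+G).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:spd}}

It remains to bound $\varphi_k$. With probability at least $0.99$, a standard Gaussian symmetric matrix $Z$ satisfies
\[
|Z|\lesssim\sqrt d,\qquad\|Z\|_\op\lesssim d^{1/4},\qquad|\ip sZ|\lesssim|s| .
\]
The middle bound follows from the net argument above. By Taylor's formula, \eqref{eq:hess} and \eqref{eq:s}, a pair $(x,y)$ is $\sigma$-flat whenever
\[
\frac{d\sigma}{1-t}\Big(Q+d^{-1/8}\lambda(1+G)\Big)\le c .
\]
This condition also ensures $\sigma|Z|\le(1-t)/\lambda$, so that \eqref{eq:hess} applies.

Let $z=d\eta_k$ and $\Gamma=z^{-1/2}$. Then $dh_k\Gamma\le\sqrt z\le c_0$, and $\sigma=200h_k\Gamma$ satisfies $d\sigma/(1-t_k)\le200\sqrt z$. By Lemma~\ref{lem:mom} and Markov's inequality, flatness fails with probability
\[
O\big(\mathsf M_6\,(e^{-c/\sqrt z}+z^4/d)\big).
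\]
Jensen's inequality gives $\E e^{|v|}\le\E e^Q$, and $\E|e|^2\le\eps^2/d$ for the estimation error. Hence
\[
\PP(|\hat v|>\Gamma)\le\PP(|v|>\Gamma/2)+\PP(|\hat v-v|>\Gamma/2)\lesssim\mathsf M_6\,e^{-1/(2\sqrt z)}+\eta_k\eps .
\]
When $z\log^2d$ is below a small constant, $e^{-c/\sqrt z}\lesssim z^2/d=d\eta_k^2$. Thus $\varphi_k\lesssim\mathsf M_6d\eta_k^2+\eta_k\eps$. Theorem~\ref{thm:main} with $A\lesssim\mathsf M_6$ gives the TV bound, and $\eta\le L/N$ gives the iteration count. \qed

\section{Proof of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(1) By symmetry, $v=0$ and every $\pi_t$ is uniform. Let $\hat v=\eps_\infty\grad x^{(1)}$, where $x^{(1)}$ is the first ambient coordinate. Then $|\hat v|\le\eps_\infty$ and $\nabla\hat v=-\eps_\infty x^{(1)}I$, so \eqref{eq:sup} holds.

An Euler step changes the latitude $\vartheta=\arcsin x^{(1)}$ to $\vartheta+h_k\eps_\infty\cos\vartheta\le\pi/2$. Every point with initial latitude at least $-\eps_\infty T/2$ therefore ends in the upper hemisphere. So $\TV(\pi_T,\hat\pi_T)\ge\pi_0(-\eps_\infty T/2\le\vartheta\le0)$. The latitude has density proportional to $\cos^{d-1}\vartheta$, so this probability is at least $c\min\{1,\sqrt d\,\eps_\infty T\}$.

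(2) The density $\rho(t,\cdot\mid y)$ is uniform on the cube of side $2\pi(1-t)$ centered at $y$. The posterior at $x$ is thus uniform over the atoms whose cubes contain $x$. So the torus splits into finitely many Borel pieces, on each of which $\hat v(t_k,x)=(a-x)/(1-t_k)$ in flat coordinates, with a constant $a$. On each piece, $F_k$ is a homothety of ratio $(1-t_{k+1})/(1-t_k)$.

Multiplying these ratios shows that $\hat\pi_T$ is carried by a set of volume at most $(2\pi(1-T))^d$. The law $\pi_T$ is uniform on a set of volume $m(2\pi(1-T))^d$. It therefore gives mass at most $1/m$ to the first set.
\end{proof}

\end{document}
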